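# Networks of Omitted Label Contexts Tolerate Label Shift up to a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazaheri, Jain, Cook and Bruck showed that the conclusions of studies that each see two of $n$ labels, and adjust to a common population, fill the linear ordering polytope. Their theorem assumes that no study distorts the relative frequency of its labels. We determine how far this assumption can be relaxed. If each study may over-sample one label by a factor $\Gamma$, the space of conclusions remains exactly the same polytope up to $\Gamma=1+\Theta(1/\sqrt n)$, and no further. We find the threshold, up to constants, for every graph of studies. When studies see up to $k$ labels, arbitrarily small shifts break the correspondence unless they agree on shared labels. If they do agree, shifts of order $1/\sqrt{nk\log(en/k)}$ are harmless. For fixed $k$, this is optimal up to a factor of $\sqrt{\log n}$.

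## 1 Introduction

A consistency check on a collection of studies rests on assumptions about how those studies sampled their participants. If a tiny violation of these assumptions can trigger the check, then failing it says little. We therefore ask how large a violation the check can absorb.

**Omitted Label Contexts.** A study has an omitted label context if it only enrolls participants whose outcome lies in some subset of the labels. Within a stratum whose label probabilities are $\mathbf p$, a study of labels $i$ and $j$ observes the "soft ranking" $p_i/(p_i+p_j)$. Covariate adjustment averages these values over strata. Mazaheri et al. (2023, Theorem 1), building on Mazaheri et al. (2021), proved that the closure of the set of such averages is the linear ordering polytope, which is the set of pairwise tallies of ranked-choice elections. They propose using its inequalities to bound missing studies and to detect inconsistent ones.

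The correspondence has roots in choice theory. Block and Marschak (1960) showed that soft rankings, on contexts of any size, are averages of rankings. McFadden and Train (2000) and Chang et al. (2022) study approximation in the other direction.

**Label Shift.** The correspondence requires each study to keep its labels in their population proportions. Mazaheri et al. (2023) note that investigators may shift these proportions, but their theorem does not cover that case. Once the shift varies between studies, a stratum is no longer described by any single vector $\mathbf p$.

It is not clear that any such shift can be tolerated. Soft rankings come arbitrarily close to the boundary of the polytope, so continuity only gives a tolerance that depends on $\mathbf p$ and might tend to zero.

**Elections with Prescribed Margins.** The closest earlier result concerns uniform $\mathbf p$, the center of the polytope. Alon (2002) proved that every tournament on $n$ candidates is the outcome of an election with margins of order $1/\sqrt n$, and that this order is best possible. His work builds on Spencer (1971) and de la Vega (1983), and Berger and Shor (1997) give related bounds for sparse graphs. We need a statement that holds around every soft ranking, including those near the boundary.

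### 1.1 Summary

We call a shift *harmless* if it leaves the space of possible conclusions exactly unchanged. Its *ratio* $\Gamma$ is the largest factor by which a study favors one of its labels over another.

**Contributions.** For studies of two labels, the threshold for $1-1/\Gamma$ is of order $1/\sqrt d$, where $d$ is the largest edge-to-vertex ratio of a subgraph of studies (Theorem 3). When all pairs are studied, we also find the tolerance of each individual soft ranking. It is of order $1/\sqrt N$, where $N$ is the largest number of labels with comparable probabilities. Taking $\Gamma=1$ recovers the theorem of Mazaheri et al., and taking $\mathbf p$ uniform recovers Alon's.

For larger studies, a harmless shift must be *coherent*: studies that share two labels must distort their odds equally. We prove that this is the only obstruction for small shifts, with an explicit bound (Theorem 7). For every fixed bound on the size of a study, the worst-case threshold is $n^{-1/2+o(1)}$.

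**Outline.** Section 2 works out a single cycle of studies, and Section 3 defines the general setting. Section 4 treats pairs and Section 5 treats larger contexts. Section 6 discusses consequences. The appendices prove three technical lemmas.

**Notation.**

- The labels are $[n]=\{1,\dots,n\}$, and $i\to j$ means that $i$ is ranked before $j$.
- Vectors $\mathbf p$ and $\mathbf q$ have positive entries. Only their ratios matter, so we do not normalize them.
- For a vector $\mathbf z$, we write $z(S)=\sum_{i\in S}z_i$ and $z_S=(z_i)_{i\in S}$.
- $\mathrm{Co}$ is the convex hull and $\overline{\mathrm{Co}}$ is its closure. Logarithms are natural unless marked.

## 2 A Cycle of Shifted Studies

Suppose that three labels are equally common, and that each of three studies enrolls one of its labels three times as readily as the other.

| Study | Label 1 | Label 2 | Label 3 |
|---|---|---|---|
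| $\{1,2\}$ | 300 | 100 | omitted |
| $\{2,3\}$ | omitted | 300 | 100 |
| $\{3,1\}$ | 100 | omitted | 300 |

The studies report the cycle $1\to2\to3\to1$ with weight $3/4$ on each edge. This violates the "curl condition" of Mazaheri et al. (2021), which says that the weights around a cycle of length $\ell$ sum to between $1$ and $\ell-1$.

With a factor of two in place of three, we would get the Condorcet cycle with weights $2/3$. In fact, a factor of two never violates the curl condition, whatever the label probabilities are.

**Proposition 1.** *Let $\ell\ge3$, let $r_1,\dots,r_\ell>0$ have product $\kappa$, and put $x_i=p_{i+1}/(r_ip_i+p_{i+1})$, with indices modulo $\ell$. Then $1\le\sum_i x_i\le\ell-1$ for every $\mathbf p$ if and only if $(\ell-1)^{-\ell}\le\kappa\le(\ell-1)^\ell$.*

*Proof.* As $\mathbf p$ varies, $\mathbf x$ ranges over all points of $(0,1)^\ell$ with $\prod_i(1-x_i)/x_i=\kappa$. If $\sum_i x_i<1$, a standard use of the AM–GM inequality gives
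$$1-x_i>\sum_{j\ne i}x_j\ge(\ell-1)\prod_{j\ne i}x_j^{1/(\ell-1)}.$$
Multiplying over $i$ yields $\kappa>(\ell-1)^\ell$. Conversely, if $\kappa>(\ell-1)^\ell$, the point with every $x_i=1/(1+\kappa^{1/\ell})$ has sum below $1$. Replacing $x_i$ by $1-x_i$ handles the upper bound. ∎

For large $n$, the polytope has many inequalities besides the curl condition. We will see that some of them are much more sensitive.

## 3 Shifted Contexts

A *design* $\mathcal D$ is a nonempty family of subsets of $[n]$, called contexts, each with at least two labels. A *network* is a vector with one entry for each $(i,S)$ with $i\in S\in\mathcal D$.

**Definition (Ranking).** A total ordering $\pi$ gives the network $A_\pi$, where $A_\pi(i,S)$ is $1$ if $i$ comes first among the labels of $S$ and is $0$ otherwise. We write $\mathcal A$ for the set of these networks.

The polytope $\mathrm{Co}(\mathcal A)$ consists of the aggregations of rankings. When $\mathcal D$ is the set of all pairs, it is the linear ordering polytope.

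**Definition (Shift).** A shift $w$ assigns a weight $w_{S,i}>0$ to each $i\in S\in\mathcal D$. Its ratio is $\Gamma=\max_{S}\max_{i,j\in S}w_{S,i}/w_{S,j}$.

**Definition (Shifted Soft Ranking).** A vector $\mathbf p$ and a shift $w$ give the network
$$B^w_{\mathbf p}(i,S)=\frac{w_{S,i}\,p_i}{\sum_{j\in S}w_{S,j}\,p_j}.$$
We write $\mathcal B^w$ for the set of these networks as $\mathbf p$ varies. The unshifted network is $B_{\mathbf p}(i,S)=p_i/p(S)$.

**Observation.** Let $X$ be the covariates, $T$ the treatment and $Y$ the label. Suppose that study $S$ enrolls a participant with label $i\in S$ with probability proportional to $w_{S,i}$. In stratum $(x,t)$ it observes $B^w_{\mathbf p}(\cdot,S)$, where $p_i=\Pr(Y=i\mid x,t)$. If all studies adjust to the same distribution of $X$, as in Observation 1 of Mazaheri et al. (2023), then their adjusted probabilities for treatment $t$ form a point of $\mathrm{Co}(\mathcal B^w)$.

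**Definition (Harmless).** A shift is harmless if $\overline{\mathrm{Co}}(\mathcal B^w)=\mathrm{Co}(\mathcal A)$.

One inclusion holds for every shift, by the argument of Mazaheri et al.

**Lemma 2.** *A shift $w$ is harmless if and only if $B^w_{\mathbf p}\in\mathrm{Co}(\mathcal A)$ for every $\mathbf p$.*

*Proof.* Give the $r$th label of $\pi$ the weight $\eta^r$ and let $\eta\to0$. Then $B^w_{\mathbf p}\to A_\pi$, so $\mathrm{Co}(\mathcal A)\subseteq\overline{\mathrm{Co}}(\mathcal B^w)$. Since $\mathrm{Co}(\mathcal A)$ is closed and convex, the reverse inclusion is equivalent to the stated condition. ∎

We will also use the classical *exponential race* (see Luce and Suppes, 1965). Give each label $i$ an independent exponential clock with rate $p_i$, and rank the labels in the order in which they ring. Label $i$ is first in $S$ with probability $p_i/p(S)$, so this random ranking realizes $B_{\mathbf p}$.

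## 4 Networks of Pairwise Contexts

In this section the design is a graph $G$, and we abbreviate $B(i,\{i,j\})$ to $B(i,j)$. Let $e(W)$ count the edges inside $W$. Define
$$d(G)=\max_{\emptyset\ne W\subseteq[n]}\frac{e(W)}{|W|},\qquad N(\mathbf p)=\max\{|W| : p_i\le2p_j\text{ for all }i,j\in W\}.$$

**Theorem 3.** *Let $c=1/5000$. There is an absolute constant $C$ for which the following hold.*

*(a) Let $G$ be any design of pairs, and let $d=d(G)$. Every shift with ratio at most $1+c/\sqrt d$ is harmless. If $1-1/\Gamma>C/\sqrt d$, then some shift with ratio $\Gamma$ is not.*

*(b) Let $G$ be complete, fix $\mathbf p$, and let $N=N(\mathbf p)$. Every shift with ratio at most $1+c/\sqrt N$ has $B^w_{\mathbf p}\in\mathrm{Co}(\mathcal A)$. If $1-1/\Gamma>C/\sqrt N$, then some shift with ratio $\Gamma$ has $B^w_{\mathbf p}\notin\mathrm{Co}(\mathcal A)$.*

The complete graph has $d=(n-1)/2$, so its threshold is $\Gamma=1+\Theta(1/\sqrt n)$.

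Both directions start from the same calculation. Suppose that study $\{i,j\}$ favors $i$ by a factor $r\ge1$, and put $v_{ij}=p_ip_j/(p_i+p_j)^2$. Then
$$B^w_{\mathbf p}(i,j)-B_{\mathbf p}(i,j)=\frac{(r-1)p_ip_j}{(rp_i+p_j)(p_i+p_j)}\in\big[(1-1/r)\,v_{ij},\ (r-1)\,v_{ij}\big].\tag{1}$$

### 4.1 Large Shifts can Escape Preferences

We begin with the construction of harmful shifts. It uses Dudley's bound (Dudley, 1978; see Boucheron et al., 2005, Section 3). This states that if $\mathcal F\subseteq\{\pm1\}^M$ has VC dimension at most $h$, where $h\ge1$, and $\boldsymbol\xi$ is a uniformly random sign vector, then
$$\mathbb E\max_{\mathbf f\in\mathcal F}|\langle\boldsymbol\xi,\mathbf f\rangle|\le C_0\sqrt{hM}$$
for an absolute constant $C_0$.

**Lemma 4.** *Suppose that $W$ spans $M\ge1$ edges and that $p_i\le2p_j$ for all $i,j\in W$. If $1-1/\Gamma>\frac94C_0\sqrt{|W|/M}$, then some shift with ratio $\Gamma$ has $B^w_{\mathbf p}\notin\mathrm{Co}(\mathcal A)$.*

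*Proof.* Identify the orientations of the $M$ edges with sign vectors, and let $\mathcal F$ consist of those induced by rankings. Any $|W|$ of the edges contain a cycle, which no ranking orients cyclically. So $\mathcal F$ has VC dimension less than $|W|$.

By Dudley's bound, there is an orientation $O$ such that every ranking agrees with $O$, and also with its reverse, on at most
$$M/2+(C_0/2)\sqrt{|W|M}$$
edges. Reversing $O$ if necessary, we may assume that $\sum_{(i,j)\in O}B_{\mathbf p}(i,j)\ge M/2$.

For each $(i,j)\in O$, let the study favor $i$ by the factor $\Gamma$. Leave all other studies unshifted. Since $v_{ij}\ge2/9$ inside $W$, Equation 1 gives
$$\sum_{(i,j)\in O}B^w_{\mathbf p}(i,j)\ge\frac M2+\frac29\Big(1-\frac1\Gamma\Big)M>\frac M2+\frac{C_0}2\sqrt{|W|M}.$$
No aggregation of rankings reaches this value. ∎

The negative half of Theorem 3(a) follows by taking $\mathbf p$ uniform and $W$ attaining $d(G)$. For (b), take $W$ attaining $N(\mathbf p)$. If $N\ge2$, then $|W|/M\le4/N$. If $N=1$, the claim is vacuous once $C\ge1$.

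### 4.2 Preferences can Emulate Small Shifts

For the other direction, we modify the exponential race so that labels sometimes ring at exactly the same time. The way we break these ties will supply the shift. The tie-breaking rule comes from the following version of Alon's theorem, proved in Appendix A.

**Lemma 5.** *Let $\mu$ be an antisymmetric $n\times n$ matrix and let $D\ge1$. Suppose that the pairs with $\mu_{ij}\ne0$ can be oriented with all out-degrees at most $D$, and that $|\mu_{ij}|\le1/(12\sqrt D)$ for all $i,j$. Then some random ranking has $\Pr(i\to j)=(1+\mu_{ij})/2$ for all $i\ne j$.*

Assign label $i$ the *scale* $b(i)=\lceil\log_2p_i\rceil$. For each integer $b$, let $\theta_{ib}=p_i2^{-b}/6$ if $b\ge b(i)$, and let $\theta_{ib}=0$ otherwise.

**Lemma 6.** *For each integer $b$, let $\pi_b$ be a random ranking with $\Pr(i\to j)=(1+\mu^{(b)}_{ij})/2$. Then some random ranking has, for all $i\ne j$,*
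$$\Pr(i\to j)=\frac{p_i}{p_i+p_j}+\frac12\sum_b\theta_{ib}\theta_{jb}\,\mu^{(b)}_{ij}.$$

*Proof.* The time windows $I_b=(2^{-b-1},2^{-b}]$ are disjoint. For $b\ge b(i)$, the clock of label $i$ has density at least $p_i/e$ on $I_b$, and this exceeds $\theta_{ib}/|I_b|=p_i/3$. Its law is therefore a mixture of the uniform laws on the windows, with weights $\theta_{ib}$, and a remainder that has a density.

Draw one uniform time $\tau_b\in I_b$ for each $b$, and let each label choose a component of its mixture. A label that chooses window $b$ rings at the shared time $\tau_b$. A label that chooses its remainder draws a private time from it. Rank the labels by time, and break ties at $\tau_b$ with $\pi_b$. All of these draws are independent.

Fix $i\ne j$, and compare this process with the ordinary race, in which each label draws a private time from its chosen component. Condition on the two components. Unless both are the same window, the pair of times has the same law in both processes. Both are window $b$ with probability $\theta_{ib}\theta_{jb}$. In that case $i$ wins with probability $(1+\mu^{(b)}_{ij})/2$ in our process, and with probability $1/2$ in the ordinary race. ∎

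*Proof of the positive halves of Theorem 3.* Assign each edge $\{i,j\}$ of $G$ to the scale $b=\max\{b(i),b(j)\}$, and set
$$\mu^{(b)}_{ij}=\frac{2\,\big(B^w_{\mathbf p}(i,j)-B_{\mathbf p}(i,j)\big)}{\theta_{ib}\theta_{jb}}.$$
All other entries of the matrices $\mu^{(b)}$ are zero. Since $2^b<2\max\{p_i,p_j\}$, we have $\theta_{ib}\theta_{jb}\ge v_{ij}/144$. Equation 1 then gives $|\mu^{(b)}_{ij}|\le288(\Gamma-1)$.

In case (a), every subgraph has a vertex of degree at most $2d$. Repeatedly orienting the edges of such a vertex outward and deleting it gives out-degrees at most $D=2d$.

In case (b), each edge assigned to scale $b$ has an endpoint of scale $b$, and there are at most $N$ labels of that scale. Orienting each edge toward such an endpoint gives out-degrees at most $D=N$ within each scale.

Because $288\cdot12\sqrt2<5000$, Lemma 5 applies to every $\mu^{(b)}$ in both cases. Lemma 6 now gives a random ranking that realizes $B^w_{\mathbf p}$. This proves (b), and Lemma 2 completes (a). ∎

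## 5 Networks of Larger Contexts

Larger contexts can share two labels, which creates a new obstruction.

**Definition (Coherent).** A shift is coherent if $w_{S,i}/w_{S,j}=w_{S',i}/w_{S',j}$ whenever $i,j\in S\cap S'$.

Every shift on a design of pairs is coherent. As Section 2 shows, a coherent shift need not come from one global reweighting of the labels.

**Theorem 7.** *Let $\mathcal D$ be any design whose contexts have at most $k$ labels, where $2\le k\le n$, and let $c=1/5000$.*

*(a) Every harmless shift is coherent.*

*(b) Every coherent shift with ratio at most $1+c/\sqrt{nk\log(en/k)}$ is harmless.*

### 5.1 Preferences Force Coherence

*Proof of Theorem 7(a).* Let $w$ be harmless, and let $i\ne j$ lie in $S\cap S'$. Set $p_i=p_j=1$ and send the other entries of $\mathbf p$ to zero. The limit $F$ of $B^w_{\mathbf p}$ lies in $\mathrm{Co}(\mathcal A)$, so some random ranking realizes it.

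With probability one, the first label of $S$ and the first label of $S'$ both lie in $\{i,j\}$. They are then the same label. Hence $F(i,S)=F(i,S')$, which is the required equality of ratios. ∎

The same limit shows that part (b) is optimal up to a factor of $\sqrt{\log n}$ for fixed $k$, even if every context must have exactly $k$ labels. Take a prime $r\ge k$ and the $n=kr$ labels $\{0,\dots,k-1\}\times\mathbb Z_r$. For each $x,y\in\mathbb Z_r$, include the context $\{(a,x+ay):0\le a<k\}$. Two such contexts share at most one label, so every shift is coherent.

Now send the weights of all labels with $a\ge2$ to zero. A random ranking that realizes the limit also realizes a shifted soft ranking on the complete bipartite graph between the groups $a=0$ and $a=1$. That graph has $d=r/2$. By Theorem 3(a), some shift with ratio $1+O(\sqrt{k/n})$ is not harmless, once $r$ is large.

### 5.2 Preferences can Emulate Coherent Shifts

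The construction of Lemma 6 does not carry over, because tying two labels changes the chance that a third label beats both. We instead check each linear inequality of the polytope. We split its slack into nonnegative parts, one for each label, and show that the shift cannot use up their sum.

This requires two estimates, proved in Appendices B and C. In both, $Z_1,\dots,Z_n$ are independent exponential variables with rate $1$.

**Lemma 8.** *Let $m$ be even with $2\le m\le2n$, and suppose that $\delta=\varepsilon\sqrt{nm}\le1/20$. Let $|\gamma_j|\le\varepsilon$ and $r_{jl}\in[e^{-\varepsilon},e^\varepsilon]$ for all $j,l$, and put*
$$\Theta=\sum_{j=1}^n\gamma_j\,(1-r_{jj}Z_j)\prod_{l=1}^n r_{jl}\,e^{-(r_{jl}-1)Z_l}.$$
*Then $\mathbb E[\Theta^m\mid Z_V]\le(50\delta)^me^{Z(V)/2}$ whenever $|V|\le m/2$.*

**Lemma 9.** *Let $H(\mathbf Z)\ge0$ be a finite sum of bounded functions, each depending on at most $k$ coordinates. Suppose that $H(\lambda\mathbf Z)=H(\mathbf Z)$ for all $\lambda>0$. Let $Q\ge0$ satisfy $\mathbb E[Q\mid Z_V]\le e^{Z(V)/2}$ whenever $|V|\le k$. Then*
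$$\mathbb E[HQ]\le16^k(en/k)^{2k}\,\mathbb EH.$$

*Proof of Theorem 7(b).* Fix $\mathbf p$ and an arbitrary network $y$. By Lemma 2 and the separating hyperplane theorem, it suffices to show that
$$\langle y,B^w_{\mathbf p}\rangle\le\max_\pi\langle y,A_\pi\rangle.\tag{2}$$
Write $\mathbb E_{\mathbf q}$ for expectation over the race with rates $\mathbf q$, and let $\partial_j=q_j\,\partial/\partial q_j$.

*Step 1: Splitting the slack.* For $i\in L\subseteq[n]$, let
$$h_i(L)=\sum_{S\in\mathcal D:\ i\in S\subseteq L}y(i,S).$$
Given a ranking $\pi$, let $L_i$ consist of $i$ and all labels after it. Then $\langle y,A_\pi\rangle=\sum_ih_i(L_i)$.

Define $\Phi(\emptyset)=0$ and $\Phi(L)=\max_{i\in L}\{h_i(L)+\Phi(L\setminus i)\}$, so that $\Phi([n])=\max_\pi\langle y,A_\pi\rangle$. This potential is dual to the flows in Fiorini's (2004) proof of the theorem of Falmagne (1978). Put
$$\sigma_i(\pi)=\Phi(L_i)-\Phi(L_i\setminus i)-h_i(L_i)\ge0.$$
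The sum of these terms telescopes:
$$H(\pi):=\sum_i\sigma_i(\pi)=\Phi([n])-\langle y,A_\pi\rangle.\tag{3}$$

*Step 2: Interpolating the shift.* Let $\varepsilon=c/\sqrt{nk\log(en/k)}$. Set $\gamma_{ij}=\log(w_{S,i}/w_{S,j})$ if some context $S$ contains $i$ and $j$, and set $\gamma_{ij}=0$ otherwise. By coherence, $\gamma$ is well defined. It is antisymmetric, and $|\gamma_{ij}|\le\varepsilon$.

For $s\in[0,1]$, define rates $\mathbf q^{ij}(s)=\mathbf q^{ji}(s)$ by
$$q^{ij}_l(s)=p_l\exp\big(s(\gamma_{li}+\gamma_{lj})/2\big).$$
On every context $S$ that contains $i$ and $j$, these rates are proportional to $p_lw_{S,l}^s$.

For $j\ne i$, the derivative $\partial_jB_{\mathbf q}(i,S)$ equals $-q_iq_j/q(S)^2$ if $j\in S$, and is zero otherwise. Writing $w^s$ for the entrywise power, we get
$$\frac{d}{ds}B^{w^s}_{\mathbf p}(i,S)=\sum_{j\in S\setminus i}\gamma_{ij}\,B^{w^s}_{\mathbf p}(i,S)\,B^{w^s}_{\mathbf p}(j,S)=-\sum_{j\ne i}\gamma_{ij}\,\partial_jB_{\mathbf q}(i,S)\Big|_{\mathbf q=\mathbf q^{ij}(s)}.$$
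Since $\mathbb E_{\mathbf q}h_i(L_i)=\sum_{S\ni i}y(i,S)B_{\mathbf q}(i,S)$, it follows that
$$\langle y,B^w_{\mathbf p}-B_{\mathbf p}\rangle=-\int_0^1\sum_{i}\sum_{j\ne i}\gamma_{ij}\,\partial_j\mathbb E_{\mathbf q}[h_i(L_i)]\Big|_{\mathbf q=\mathbf q^{ij}(s)}ds.\tag{4}$$

*Step 3: Cancelling the potential.* By Möbius inversion, write $\Phi(L)=\sum_{V\subseteq L}\phi_V$. Then
$$g_i(\mathbf q):=\mathbb E_{\mathbf q}\big[\Phi(L_i)-\Phi(L_i\setminus i)\big]=\sum_{V\ni i}\phi_V\frac{q_i}{q(V)}.$$
For $j\ne i$, we have $\partial_jg_i=-\sum_{V\ni i,j}\phi_V\,q_iq_j/q(V)^2=\partial_ig_j$. This is the usual symmetry of logit derivatives (McFadden, 1981).

Substitute $\mathbb E_{\mathbf q}h_i(L_i)=g_i(\mathbf q)-\mathbb E_{\mathbf q}\sigma_i$ into Equation 4. The $g$ terms for $(i,j)$ and $(j,i)$ are evaluated at the same rates and have opposite coefficients, so they cancel. Together with Equation 3, this gives
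$$\langle y,B^w_{\mathbf p}\rangle=\Phi([n])-\mathbb E_{\mathbf p}H+\int_0^1\sum_i\sum_{j\ne i}\gamma_{ij}\,\partial_j\mathbb E_{\mathbf q}[\sigma_i]\Big|_{\mathbf q=\mathbf q^{ij}(s)}ds.\tag{5}$$

*Step 4: Bounding the remainder.* Realize the race with rates $\mathbf p$ by the clocks $Z_l/p_l$. For any $\mathbf q$, put $r_l=q_l/p_l$. Then
$$\mathbb E_{\mathbf q}\sigma_i=\mathbb E\Big[\sigma_i\prod_lr_le^{-(r_l-1)Z_l}\Big].$$
Since $\sigma_i$ is bounded, we may differentiate under the expectation. Applying $\partial_j$ inserts the factor $1-r_jZ_j$.

The integrand of Equation 5 is therefore $\sum_i\mathbb E[\sigma_i\Theta_i]$, where $\Theta_i$ has the form in Lemma 8 with $\gamma_j=\gamma_{ij}$ and $r_{jl}=q^{ij}_l(s)/p_l$. Because every $\sigma_i$ is nonnegative, the integrand is at most $\mathbb E[H\max_i|\Theta_i|]$.

Take $m=2\lceil k\log(en/k)\rceil$. The function $x\log(en/x)$ increases on $[1,n]$, so
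$$2k\le m\le2n,\qquad n\le(en/k)^k\le e^{m/2},\qquad\delta=\varepsilon\sqrt{nm}\le2c.$$
By Equation 3, $H$ is a constant plus one bounded function for each context. It is nonnegative and depends only on the order of the clocks. So Lemma 9 applies to $H$, and by Lemma 8 we may take $Q=\Theta_i^m/(50\delta)^m$. Summing over $i$ gives
$$\mathbb E\big[H\max_i\Theta_i^m\big]\le n\,16^k(en/k)^{2k}(50\delta)^m\,\mathbb EH\le(200e^{3/2}\delta)^m\,\mathbb EH\le\mathbb EH.$$
Hölder's inequality now gives $\mathbb E[H\max_i|\Theta_i|]\le\mathbb EH$ for every $s$. Thus the right side of Equation 5 is at most $\Phi([n])$, which proves Equation 2. ∎

## 6 Discussion

The correspondence between soft rankings and elections holds exactly under label shifts of order $1/\sqrt n$. By convexity, the shift may even vary between strata, provided that each stratum's shift meets the conditions above. A reweighting shared by all studies can be absorbed into $\mathbf p$, so only the distortion that remains after such a reweighting counts. In particular, balancing every study by the weights $1/\Pr(Y=i)$ is harmless.

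The choice of consistency check matters. The curl condition survives a two-to-one distortion in every pairwise study, however many labels there are. The full polytope can reject a large network whose distortions tend to zero. A harmless shift still biases the individual conclusions, but no check based on the polytope can reveal it.

The choice of labels matters too. Mazaheri et al. (2023) suggest linking a rare disease to the general population through increasingly common labels. If every stratum has only a bounded number of labels at each level of rarity, Theorem 3(b) gives a constant tolerance, independent of the number of labels.

For $k\ge3$ our bounds do not match exactly. We do not know whether the factor $\sqrt{\log n}$ is needed for fixed $k$. For contexts of unrestricted size, we have only placed the worst-case threshold for coherent shifts between the orders $1/n$ and $1/\sqrt n$.

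## Appendix A. Proof of Lemma 5

We follow the approach of Alon (2002). For an antisymmetric matrix $y$, let $M=\max_\pi\sum_{i\to j}y_{ij}$. By the separating hyperplane theorem, it suffices to show that $\sum_{i<j}y_{ij}\mu_{ij}\le M$ for every such $y$.

Let $\mathbf y_j$ be the $j$th column of $y$. Grouping the oriented pairs by their tails and applying Cauchy–Schwarz gives
$$\sum_{i<j}y_{ij}\mu_{ij}\le\frac1{12}\sum_j\|\mathbf y_j\|_2.$$

For disjoint sets $P$ and $Q$, write $y(P,Q)=\sum_{i\in P,\,j\in Q}y_{ij}$, and let $R$ be the remaining labels. Take a ranking with blocks $P,Q,R$. Take a second ranking with blocks $R,P,Q$ and the order inside each block reversed. Their values average to $y(P,Q)$, so $y(P,Q)\le M$.

Let $Q_+$ and $Q_-$ consist of the $j\notin P$ for which $y(P,\{j\})$ is positive and negative, respectively. Then
$$2M\ge y(P,Q_+)+y(Q_-,P)=\sum_{j\notin P}|y(P,\{j\})|.$$

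Now choose $P$ uniformly at random. The variable $y(P,\{j\})$ is independent of the event $j\notin P$. It equals a constant plus $\frac12\sum_i\xi_iy_{ij}$, where the $\xi_i$ are independent uniform signs. Adding a constant to a symmetric variable cannot lower its mean absolute value. Khinchin's inequality (Szarek, 1976) states that $\mathbb E|\sum_i\xi_ia_i|\ge\|\mathbf a\|_2/\sqrt2$. Hence
$$M\ge\frac1{8\sqrt2}\sum_j\|\mathbf y_j\|_2\ge\frac1{12}\sum_j\|\mathbf y_j\|_2.\qquad∎$$

## Appendix B. Proof of Lemma 8

Put $\eta=2m\varepsilon=2\delta\sqrt{m/n}\le1/7$. Note that $|r_{jl}-1|\le2\varepsilon\le\eta/2$.

Expand $\Theta^m$ over tuples $(j_1,\dots,j_m)$. Fix a tuple, and let $a_l$ count the occurrences of $l$ in it. Its term is $\prod_t\gamma_{j_t}\prod_lf_l(Z_l)$, where
$$f_l(x)=R_l\,e^{-u_lx}(1-r_{ll}x)^{a_l},\qquad R_l=\prod_{t=1}^mr_{j_tl},\qquad u_l=\sum_{t=1}^m(r_{j_tl}-1).$$
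Here $|u_l|\le\eta$ and $R_l\le e^{u_l}$.

*Coordinates outside $V$.* With $\rho=r_{ll}/(1+u_l)$, a change of variables gives
$$\mathbb Ef_l(Z_l)=\frac{R_l}{1+u_l}\,\mathbb E(1-\rho Z_l)^{a_l}.$$
The first factor is at most $e^{\eta^2}$, because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Also $|1-\rho|\le\frac76\cdot\frac32\eta\le2\eta$, and in particular $\rho\le2$. The absolute value of the second factor is therefore

- equal to $1$ if $a_l=0$,
- at most $2\eta$ if $a_l=1$, and
- at most $1+2^{a_l}a_l!\le3^{a_l}a_l!$ if $a_l\ge2$.

*Coordinates in $V$.* For $x\ge0$ we have $(1+2x)^a\le6^aa!\,e^{(1+2x)/6}$. Thus
$$|f_l(x)|\le e^{\eta+\eta x}(1+2x)^{a_l}\le2\cdot6^{a_l}a_l!\,e^{x/2}.$$

*Summing the terms.* There are $m!/\prod_la_l!$ tuples with given multiplicities. Writing $[z^m]$ for the coefficient of $z^m$, we obtain
$$\mathbb E[\Theta^m\mid Z_V]\le\varepsilon^m\,m!\;e^{n\eta^2}\,2^{|V|}e^{Z(V)/2}\;[z^m]\,\frac{\big(1+2\eta z+\sum_{a\ge2}(3z)^a\big)^{n-|V|}}{(1-6z)^{|V|}}.$$

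This power series has nonnegative coefficients, so its $m$th coefficient is at most $z^{-m}$ times its value at any $z\in(0,1/6)$. Choose $z=\frac1{20}\sqrt{m/n}<1/12$. Then $\sum_{a\ge2}(3z)^a\le12z^2$ and $(1-6z)^{-1}\le2$. Moreover,
$$n\eta^2+2n\eta z+12nz^2=\Big(4\delta^2+\frac\delta5+\frac3{100}\Big)m\le\frac m{20}.$$
Finally, $\varepsilon^mm!\,z^{-m}\le(20\delta)^m$ and $4^{|V|}\le2^m$. Altogether,
$$\mathbb E[\Theta^m\mid Z_V]\le(40e^{1/20}\delta)^me^{Z(V)/2}\le(50\delta)^me^{Z(V)/2}.\qquad∎$$

## Appendix C. Proof of Lemma 9

We use the decomposition of Hoeffding (1948):
$$H=\sum_VH_V,\qquad H_V=\sum_{U\subseteq V}(-1)^{|V\setminus U|}\,\mathbb E[H\mid Z_U].$$
If $|V|>k$, each summand of $H$ ignores some coordinate of $V$, so $H_V=0$. The number of remaining sets $V$ is at most $K=(en/k)^k$. Since $H\ge0$, each of them satisfies
$$|H_V|\le\sum_{U\subseteq V}\mathbb E[H\mid Z_U],\qquad\mathbb E|H_V|\le2^k\,\mathbb EH.$$

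We first bound $\mathbb E[He^{Z(U)/2}]$. It equals $2^{|U|}$ times the mean of $H$ when the coordinates in $U$ have rate $1/2$ and the others have rate $1$. By scale invariance, this mean is unchanged if we use the rates $1$ and $2$ instead. Under those rates, any $k$ or fewer coordinates have density at most $2^k$ relative to their original law. Therefore
$$\mathbb E\big[He^{Z(U)/2}\big]\le2^{|U|}\sum_{|V|\le k}2^k\,\mathbb E|H_V|\le2^{|U|}\,4^kK\,\mathbb EH.$$

Now use the hypothesis on $Q$, together with $\mathbb Ee^{Z_l/2}=2$:
$$\mathbb E[HQ]\le\sum_{|V|\le k}\mathbb E\big[|H_V|\,e^{Z(V)/2}\big]\le\sum_{|V|\le k}\ \sum_{U\subseteq V}2^{|V\setminus U|}\,\mathbb E\big[He^{Z(U)/2}\big]\le16^kK^2\,\mathbb EH.\qquad∎$$
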